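# The Price of Determinism in Sparse Sensor Placement for Unknown Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with an exact depth sensor of unlimited range must see all of an unknown grid map of side $m$, using few scans. We prove that no deterministic planner is near-optimal in the worst case, however it was designed or trained. For every $T$ we construct a class of planar pixel maps, with $O(T^2)$ obstacles and side polynomial in $T$. Each map is covered by 16 vantage points, yet every deterministic planner needs more than $T$ scans on one of them. In three or more dimensions, a variant keeps almost all of the free volume hidden for $T$ scans. We also prove a matching upper bound, which counts scans and ignores computation. In fixed dimension, if the map belongs to a known class of $N$ maps with $\log^2m\le\log N\le m^{1/90}$, the optimal deterministic competitive ratio for the worst such class is $\Theta(\log N/\log\log N)$. The upper bound comes from a randomized planner with expected ratio $O(\log m)$ and a Poisson-type tail. Thus randomization improves the worst-case ratio exponentially.

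## 1 Introduction

We study how many range measurements are needed to see every point of an environment that is not known in advance. Ly and Tsai [14] train a neural network on a class of environments and place each new sensor where the predicted gain is largest. Their aim is a nearly minimal set of vantage points. We ask whether a deterministic rule can guarantee this, and how the answer depends on the class.

Fix $d\ge2$ and let $\Omega=(0,m)^d$, with $m\ge2$ an integer. A *map* is a union $\Omega_{\rm obs}$ of closed unit voxels such that $\Omega_{\rm free}=\Omega\setminus\Omega_{\rm obs}$ is nonempty and connected. Voxels outside $\Omega$ count as occupied. A point $x$ *sees* $y$ if $[x,y]\subset\Omega_{\rm free}$. A *scan* at $x$ returns the open set $\mathcal V_x$ of points that $x$ sees. The optimum of the surveillance problem is
$$k=\min\Big\{|O| : O\subset\Omega_{\rm free},\ \bigcup_{x\in O}\mathcal V_x=\Omega_{\rm free}\Big\}.$$
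The points of $O$, called *guards*, may have arbitrary real coordinates.

A *planner* is given a class $\mathscr S$ of maps and a point $x_0$ that is free in all of them. It scans at $x_0$ and then, using the results so far, repeatedly scans at a point
$$x_{t+1}\in\Omega_t:=\mathcal V_{x_0}\cup\dots\cup\mathcal V_{x_t}.$$
Its *cost* is the number of scans made until $\Omega_t=\Omega_{\rm free}$. Its *competitive ratio* is the maximum of ${\rm cost}/k$ over $\mathscr S$.

An agent that knows the map has cost at most $2k+1$. Indeed, by connectedness some unused guard always sees a point of $\Omega_t$, and that guard can be reached in two scans. So comparing with $k$ or with the best offline exploration makes only a constant-factor difference.

We prove the following, with constants depending only on $d$.

1. On certain planar maps with $k\le16$, $O(T^2)$ obstacles and $m=O(T^{90})$, every deterministic planner has worst-case cost above $T$ (Theorem 2.5). For $d\ge3$ and $k\le18$, it can be held to a fraction $1/(m-2)$ of the free volume after $T$ scans (Theorem 2.6).
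2. For every class of at most $N$ maps there is a deterministic planner with cost
$$O\Big(k\log m+\frac{\log N}{\log\big(2+\log N/(k\log m)\big)}\Big)$$
(Theorem 3.5). We make no claim about its running time.
3. For $\log^2m\le\log N\le m^{1/90}$, these bounds match on the worst class of size $N$, and the ratio is $\Theta(\log N/\log\log N)$ (Theorem 3.6).

### 1.1 Related works

Frontier methods [15] and next-best-view methods [4, 11] choose vantage points by heuristic scores. Ly and Tsai [14] analyze the greedy rule with the exact gain, which requires the map. Their bound involves an exploration ratio that can be arbitrarily small. Ghosh et al. [10] explore a polygon with $r$ reflex vertices in $r+1$ scans.

Fekete and Schmidt [8] show that deterministic strategies need order $\log A$ scans in some polygons of aspect ratio $A$ with $k=1$. This is linear in the number of vertices, but only logarithmic in the resolution. For the combined cost of travel and scans, they give an $O(\log A)$-competitive strategy in simple rectilinear polygons, provided each edge must be seen whole from one scan point. With holes, polynomial lower bounds are known for path length [2] and for the combined cost [9]. For the number of scans alone, we know of no earlier lower bound on the ratio that is superlogarithmic in the resolution.

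In online set cover with an unknown set system, deterministic algorithms fail because each purchased set can be declared useless (Korman [13]; see also [7]). Our adversary follows this idea, but the geometry creates three difficulties. The agent may stand anywhere, it can inspect the obstacles that defeat it, and those obstacles must themselves be covered by the few optimal guards. We overcome these with a cyclic arrangement of shutters, each of which can be watched only through another.

Our upper bound uses the weight doubling of Clarkson [6] and Brönnimann and Goodrich [5], and the learn-or-cover principle of Gupta, Kehne and Levin [12]. Fixing random choices by a union bound goes back to Adleman [1]. An exponential tail would give an additive term $\log N$ in that argument. The sharp term needs the faster tail of Theorem 3.4.

## 2 Deterministic planners

### 2.1 A family of environments

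Let $d=2$ and fix an integer $T\ge1$. Put $s=20T$, $q=100s$, $I=\{\pm1,\dots,\pm s\}$, and
$$\gamma=q^{-3},\quad \sigma=q^{-20},\quad w=q^2\sigma^2,\quad b=10w\gamma,\quad \tau=q^{-42},\quad \gamma'=\gamma+\tau,\quad R=q^{48}.$$
Note that $b=10\sigma^2/q$ and $\tau=w\gamma/q$. We work with pixels of side $\tau$ and rescale at the end.

We use four coordinate *frames*, indexed by $p\in\mathbb Z/4$. Frame 0 is the standard one, and
$$(\xi_{p+1},\eta_{p+1})=(\eta_p,\,1-\xi_p),\qquad\text{so}\qquad(\xi_{p-1},\eta_{p-1})=(1-\eta_p,\,\xi_p).$$
Consecutive frames differ by a quarter turn about $(\frac12,\frac12)$. We drop the subscript when the frame is clear.

**Definition 2.1 (Gadget).** A gadget consists of the solid block $[\gamma',1-\gamma']^2$ and, in each frame $p$, the following parts.

- An *inner wall* $[\gamma,\gamma']\times[-1,1-\gamma']$, with the *slits* $|\eta-i\sigma(1-\gamma)|<w$, $i\in I$, removed.
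- An *outer wall* $[-\gamma',-\gamma]\times[-1,1-\gamma']$, with the slits $|\eta-i\sigma(1+\gamma)|<w$, $i\in I$, removed.
- For each $i\in I$, a solid *pedestal* $[-b,b]\times[i\sigma-2w-\tau,\ i\sigma-2w]$.
- For each $i\in I$, a *slot* $[-\tau,\tau]\times[i\sigma-2w,\ i\sigma+2w]$ with *label* $(p,i)$. A slot is either empty or filled by a solid *post*.

```
                    |   |
                    |   |
  ------- : --------+   |
          3         : 2 :
  ------+ : +-------+   |
        |   |#######|   |
        |   |#######|   |
        |   +-------+ : +------
        : 0 :         1
        |   +-------- : -------
        |   |
        |   |
```
*Figure 1. A gadget, not to scale. The digit $p$ marks the slots of frame $p$, and colons mark groups of slits. Light from the left reaches the slots at 1 through an empty slot at 0.*

The two walls of frame $p$ bound a corridor. It is open at the bottom and capped by the inner wall of frame $p-1$. The line $\eta=i\sigma(1-\xi)$ passes through both slits of index $i$, the slot $(p,i)$, and the origin of frame $p+1$.

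The four sets
$$\Pi_p=\{\xi_p\le\gamma',\ \eta_p<1-\gamma'\}$$
and the interior of the block partition the plane. The obstacles within $\Pi_p$ are exactly the walls, pedestals and posts of frame $p$. The whole gadget lies in the square $[-1,2]^2$.

We place $s$ gadgets in the domain $(-2R,2R)^2$. Gadget $j$, with its frames and its square $\Sigma_j$, is translated by $(a_j,a_j)$, where
$$a_j=j+q^6j^2,\qquad 1\le j\le s.$$
All the squares lie in $B=[-q^8,q^8]^2$. The starting point is $x_0=(R,R)$.

The maps differ only in which slots hold posts. We call the obstacle set without posts the *skeleton*. All its coordinates, and those of the slots, are multiples of $\tau$. After rescaling we therefore have pixel maps of side $m=4q^{90}$, with at most $32s^2$ obstacles.

### 2.2 Covering the known environment

**Lemma 2.1.** Suppose that for every frame $p$ there are $i_p^+>0$ and $i_p^-<0$ such that the slots labeled $(p,i_p^\pm)$ are empty in every gadget. Then the free space is connected and $k\le16$.

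*Proof.* Write $e_p(u,v)$ for the vector with components $(u,v)$ along the axes of frame $p$. For each $p$, place two *lower guards* at $R\,e_p(\pm\gamma/10,-1)$ and two *upper guards* at $R\,e_p(i_{p-1}^{\pm}\sigma,1)$. All guards lie in the connected free region outside $B$. It therefore suffices to show that every free point $z$ sees a guard.

If $z\notin B$, an axis-parallel half-plane disjoint from $B$ contains both $z$ and a lower guard.

Suppose $z\in B$ lies in no square. If the closed southeast quadrant at $z$ meets $\Sigma_j$ and the closed northwest quadrant meets $\Sigma_{j'}$, then $|a_j-a_{j'}|\le3$. This forces $j=j'$ and $z\in\Sigma_j$. So one of the two quadrants misses all squares, and each contains a lower guard.

Now let $z\in\Sigma_j$. For a guard of frame $p$, define the *drift* of the segment from $z$ to that guard as $\Delta\xi_p/|\Delta\eta_p|$. Since $q^8/R=q^{-40}$, the drift is within $w/100$ of its nominal value $\pm\gamma/10$ or $i^\pm_{p-1}\sigma$. A line so close to an axis direction meets only one square, so we need only follow the segment until it leaves $\Sigma_j$. Let $z=(\xi,\eta)\in\Pi_p$.

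*Case 1: $\xi\le-\gamma$.* In frame $p$, the lower guards of frame $p-1$ have nominal directions $(-1,\pm\gamma/10)$. If $\xi<-\gamma'$, the descending segment is free. Otherwise $z$ is in a slit of the outer wall, and we take the segment that tilts toward the middle of the slit. Within the wall its height changes by less than $\tau<w$, so it clears the slit. It then remains in $\{\xi<-\gamma',\ \eta<\frac12\}$ until it leaves the square.

*Case 2: $\gamma\le\xi\le\gamma'$.* Here $z$ is in a slit at the top of corridor $p+1$. Take the lower guard of frame $p+1$ whose drift points toward the middle of the slit. The segment clears the slit and satisfies $|\xi_{p+1}|<\gamma/4$ within the square. Once $\eta_{p+1}\le\frac12$, it also satisfies $|\xi_{p+1}|>\gamma/40>b$. So it misses the walls, pedestals and posts.

*Case 3: $|\xi|<\gamma$.* Assume $\xi\ge0$; for $\xi<0$, reverse all drifts. If $\xi\ge\gamma/2$, the segment to the lower guard with negative drift keeps its first coordinate in $(\gamma/4,\gamma)$ and is free.

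If $\xi<\gamma/2$, try the lower guard with positive drift. This segment misses the walls, so it fails only by meeting a pedestal or post, say of index $i$. Its drift is at least $0.09\gamma$, so this happens within a descent of $b/(0.09\gamma)<112w$. As $z$ is free, it follows that
$$0\le\xi\le b,\qquad i\sigma-2w<\eta\le i\sigma+114w .$$

For such a point, put $i'=i^+_{p-1}$ and use the upper guard with nominal drift $i'\sigma$. Both coordinates increase along the segment, so it misses pedestal $i$ and any post on it. The next pedestal is at least $0.9\sigma$ higher. From that height on, the first coordinate exceeds $0.8\sigma^2>b$. Hence the segment misses all pedestals and posts of frame $p$.

At $z$ we have $|\xi-i'\sigma\eta|\le b+2s^2\sigma^2<w/100$. This expression changes by at most $3w/100$ within the square. So the segment misses the walls of frame $p$, and in frame $p-1$ it satisfies
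$$|\eta_{p-1}-i'\sigma(1-\xi_{p-1})|<w/10 .$$
It therefore passes through the inner slit $i'$, the empty slot $(p-1,i')$ and the outer slit $i'$, touching no pedestal. It then leaves the square. ∎

### 2.3 What one scan reveals

**Definition 2.2 (Approach).** An *approach* from $x\notin\Sigma_j$ to gadget $j$ is a segment $[x,z]$ such that $z$ lies in a slot of gadget $j$, while $[x,z)$ meets neither the skeleton nor any slot of gadget $j$.

**Lemma 2.2.** Suppose an approach ends in a slot labeled $(p,i)$. Then there are $\epsilon\in\{\pm1\}$ and $i'\in I$ such that, in frame $p$,
$$\Big|\frac{\Delta\eta}{\Delta\xi}-\sigma\ell\Big|\le q^6\sigma^2,\qquad\text{where }\ \ell=\epsilon q^3(i'-i)-i'. \tag{1}$$
Moreover $|\ell|\le q^4$, and $(\epsilon,\ell)$ determines $i$.

*Proof.* Since $|i|,|i'|\le s$, any $\ell$ of this form has $|\ell|\le q^4$. Its residue modulo $q^3$ determines $i'$, and then $\epsilon$ and $\ell$ determine $i$.

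Follow the segment from $z$ toward $x$. Let $z'$ be its first point on the boundary of $[-\gamma,\gamma]\times[-1,1-\gamma']$.

Suppose $z'$ is on the bottom side. Then $|\Delta\xi/\Delta\eta|\le2\gamma$. At height $i\sigma-2w-\tau$, the segment has
$$|\xi|\le\tau+2\gamma(4w+\tau)<b .$$
So it meets pedestal $i$, which is impossible.

Suppose $z'$ is on the top side. It then lies in a slit $i'$ of the inner wall of frame $p-1$. The affine function $\xi-i'\sigma\eta$ has absolute value below $w/10$ at $z$ and below $1.1w$ at $z'$. Its absolute value is therefore below $2w$ where the line reaches $\eta=1$. That point is in the slot $(p-1,i')$, and it lies between $z$ and $x$ because $x\notin\Sigma_j$. This is also impossible.

Hence $z'$ lies in a slit $i'$ on the side $\xi=\epsilon\gamma$. For $z'-z=(\Delta\xi,\Delta\eta)$ we have
$$|\Delta\xi-\epsilon\gamma|\le\tau,\qquad |\Delta\eta-\epsilon\gamma\sigma\ell|\le3w,$$
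because $\epsilon\gamma\sigma\ell=i'\sigma(1-\epsilon\gamma)-i\sigma$. Thus $|\Delta\eta-\sigma\ell\,\Delta\xi|\le4w$, and the error in the slope is at most $5w/\gamma\le q^6\sigma^2$. ∎

Call $(p,\epsilon)$ the *type* of the approach and $\ell$ its *index*. There are eight types. The quadratic term in $a_j$ excludes short linear relations, in the spirit of Behrend's construction [3].

**Lemma 2.3.** Approaches of one type from one point $x$ to three distinct gadgets have the same index.

*Proof.* Let the gadgets be $j_r$ and the indices $\ell_r$, for $r=1,2,3$. Let $(X,Y)$ be the coordinates of $x$ in frame $p$ of the untranslated gadget. In this frame, the endpoint of approach $r$ has first coordinate at most $q^8$ in absolute value. Its second coordinate is within $q\sigma$ of $\beta a_{j_r}$, where $\beta=\pm1$ depends only on $p$. With $P=\sigma X$, inequality (1) gives
$$\beta a_{j_r}=Y-P\ell_r+E_r,\qquad |E_r|\le\sigma\big(3q^{12}+q^6|P|\big). \tag{2}$$

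Suppose two indices differ. Subtracting their equations gives $|P|\le q^8+2\sigma(3q^{12}+q^6|P|)$. Hence $|P|\le2q^8$ and $|E_r|\le3\sigma q^{14}$.

Put $(n_1,n_2,n_3)=(\ell_2-\ell_3,\ \ell_3-\ell_1,\ \ell_1-\ell_2)$. Then $\sum n_r=\sum n_r\ell_r=0$ and $|n_r|\le2q^4$. By (2),
$$\Big|\sum n_ra_{j_r}\Big|\le18\sigma q^{18}<1 .$$
The sum is an integer, so $\sum n_rj_r+q^6\sum n_rj_r^2=0$. Since $|\sum n_rj_r|<q^6$, we obtain
$$\sum n_r=\sum n_rj_r=\sum n_rj_r^2=0 .$$
The $j_r$ are distinct, so this Vandermonde system forces $n_1=n_2=n_3=0$, a contradiction. ∎

**Lemma 2.4.** For every point $x$ there are a set $J(x)$ of at most 17 gadgets and a set $L(x)$ of at most 8 labels with the following property. If $j\notin J(x)$, then $x\notin\Sigma_j$, and every approach from $x$ to gadget $j$ ends in a slot with label in $L(x)$.

*Proof.* Put into $J(x)$ the gadget whose square contains $x$, if there is one. Now consider each type. If approaches of that type reach at most two gadgets, add these to $J(x)$. Otherwise all approaches of that type share one index by Lemma 2.3, and so one label by Lemma 2.2. Add this label to $L(x)$. ∎

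### 2.4 A lower bound for the unknown environment

Regard the $8s$ labels and the $s$ gadgets as $9s$ items. A linear order on the items defines a placement of posts:

> The slot with label $\lambda$ in gadget $j$ holds a post exactly when $\lambda$ precedes $j$.

Divide the labels $(p,i)$ into eight groups according to $p$ and the sign of $i$. Let $\mathscr S_T$ consist of the maps defined by orders in which each group has a label that follows all gadgets. Lemma 2.1 applies to each of these maps.

**Theorem 2.5.** The class $\mathscr S_T$ consists of at most $(180T)!$ planar maps. Each has side $m=4(2000T)^{90}$, $O(T^2)$ obstacles and $k\le16$. Every deterministic planner starting at $x_0$ has cost greater than $T$ on some map in $\mathscr S_T$.

*Proof.* Only the last assertion remains. We build a prefix of the order while the planner runs. When it scans at $x$, we append the unlisted gadgets of $J(x)$, followed by the unlisted labels of $L(x)$.

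We claim that $\mathcal V_x$ is then the same for all orders extending the prefix. Call a slot *undecided* if neither its label nor its gadget is listed. Every other slot has the same content in all extensions. So it suffices to consider a segment from $x$ that meets an undecided slot, say in gadget $j$.

Since $j$ is unlisted, $j\notin J(x)$. Let $z$ be the first point of the segment in any slot of gadget $j$. If $[x,z)$ meets the skeleton, the segment is blocked in every extension. Otherwise $[x,z]$ is an approach. By Lemma 2.4 its slot has a listed label, which precedes $j$ in every extension. That slot holds a post, so again the segment is always blocked. This proves the claim, and we return the common set $\mathcal V_x$.

After $T$ scans, at most $17T$ gadgets and $8T$ labels are listed. Choose an unlisted gadget $j$ and an unlisted label $\lambda$. Since $s=20T$, each group also has an unlisted label other than $\lambda$. Complete the order in two ways:

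1. Append the remaining gadgets, then the remaining labels.
2. Append $\lambda$, then the remaining gadgets, then the remaining labels.

Both maps are in $\mathscr S_T$ and give the same $T$ scans. The slot $(\lambda,j)$ is solid in the second map, so none of it has been seen. Its interior is free in the first map, where exploration is therefore incomplete. ∎

In particular, on maps with $h$ obstacles and side polynomial in $h$, the deterministic ratio is at least of order $\sqrt h$. The proof also shows that $T$ scans do not suffice to identify the map.

The theorem covers every trained network that picks its next point deterministically from the scans, even one trained on $\mathscr S_T$. It does not cover the exact-gain rule of [14], which consults the map.

A few random bits do not help. A planner with $r$ random bits is a list of $2^r$ deterministic planners. Running these in turn gives one deterministic planner, so on some map all of them have cost greater than $\lfloor T/2^r\rfloor$.

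#### 3D environments

In the plane, the region we keep hidden has very small area. One more dimension lets us hide almost everything.

**Theorem 2.6.** Let $d\ge3$. There is a class of at most $8s^2(9s)!$ maps, with a common starting point, side $m=4(2000T)^{90}$ and $k\le18$, such that every deterministic planner, on some map of the class, sees at most a fraction $1/(m-2)$ of the free volume in its first $T$ scans.

*Proof.* Work in pixel units and fix one pixel in each slot. Take a map in $\mathscr S_T$ with free space $F$, and let $D$ be the chosen open pixel of one of its empty slots. Make the voxels in the following three regions free:
$$F\times(0,1)^{d-2},\qquad D\times(1,2)\times(0,1)^{d-3},\qquad (0,m)^2\times(2,m)\times(0,m)^{d-3}.$$
These are a slab, a shaft and a hall. Sixteen guards cover the slab, one covers the shaft with its two openings, and one covers the hall. The planner starts in the slab, at a point projecting to $x_0$.

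Suppose a point of the slab projects to $x$, and $\mathcal V_x\cap D=\emptyset$. Its scan is then $\mathcal V_x\times(0,1)^{d-2}$, since a line of sight can leave the slab only over $D$. Run the planar adversary and return these product sets for $T$ scans. At the end, take the first completion and put the shaft over the unseen slot $(\lambda,j)$. All answers are correct for this map. The volume seen is at most $m^2$, while the hall has volume at least $m^2(m-2)$. ∎

## 3 Planning for a class of environments

We now construct a randomized planner that is very unlikely to run long, and then fix its random choices.

### 3.1 Discretization

A *facet* is a $(d-1)$-dimensional face of a voxel in $[0,m]^d$. It is *exposed* if at least one of its two voxels is free, and a *boundary facet* if exactly one is. A *ridge* is a flat obtained by fixing two coordinates at integers in $[0,m]$. We say that $v$ *reaches* $z$ if $[v,z)\subset\Omega_{\rm free}$.

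**Lemma 3.1.** There are a point $z_f$ in the relative interior of each facet $f$ and a set $C$ of $m^{O(1)}$ *candidates*, depending only on $m$ and $d$, such that:

(i) Each candidate is interior to a voxel, each voxel of $[0,m]^d$ contains a candidate, and no segment $[v,z_f]$ with $v\in C$ meets a ridge.

(ii) For every map there is $G\subset C$, with $|G|\le2k$, such that for each exposed facet $f$ some point of $G$ reaches $z_f$.

*Proof.* Fix an optimal guard set for each of the finitely many maps. Consider the hyperplanes spanned by one of these guards and a ridge not containing it. Choose $z_f$ outside all of them, except for the hyperplane of $f$ itself.

Form the arrangement of the grid hyperplanes and the hyperplanes spanned by a point $z_f$ and a ridge. It has $m^{O(1)}$ cells. Let $C$ contain one point from each open cell in $\Omega$. Then (i) holds. As $v$ moves within a cell, $[v,z_f)$ crosses the same grid hyperplanes in the same order. Hence, in any map, all points of a cell reach the same points $z_f$.

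For each optimal guard $g$ and each sign $\pm$, choose a cell containing points $g'$ arbitrarily close to $g$ with $\pm(g'_i-g_i)>0$ for all $i$. Let $G$ consist of the candidates in these cells.

Let $f$ be exposed. By symmetry, assume it lies in the hyperplane where the first coordinate equals $a$, with a free voxel on the positive side. Some guard $g$ sees $y_n=z_f+(1/n,0,\dots,0)$ for infinitely many $n$. It suffices to show that every $g'$ near $g$ with $g'_1>g_1$ reaches $z_f$.

Suppose $g_1\ne a$. Then $(g,z_f]$ meets no ridge $E$. For $g\in E$ this holds because $z_f\notin E$, and for $g\notin E$ it holds by the choice of $z_f$. The segment also lies in no grid hyperplane. So if $(g,z_f)$ met an occupied voxel, it would meet the interior of one, and so would $[g,y_n]$ for large $n$. Thus $g$ reaches $z_f$. A small open half-ball at $z_f$, on the side of $g$, is free, and the rest of $[g,z_f)$ is a compact subset of $\Omega_{\rm free}$. Hence all points near $g$ reach $z_f$.

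Suppose $g_1=a$. The free points with first coordinate in $(a,a+1)$ form a product $(a,a+1)\times F'$, with $F'$ open. Since $g$ is free and sees some $y_n$, the projection of $[g,z_f]$ lies in $F'$. Hence $[g',z_f)$ is free whenever $g'$ is near $g$ and $g'_1>a$. ∎

For each voxel $Q$ of $[0,m]^d$ and each facet $f$ of $Q$, choose a *probe* $y(Q,f)$ in the interior of $Q$, very close to $z_f$. By (i), we can ensure that for every $v\in C$ the segment $[v,y(Q,f)]$ meets no ridge and traverses exactly the voxels traversed by $[v,z_f)$, together with $Q$. So if $Q$ is free, the candidates seen from the probe are exactly
$$C_f:=\{v\in C: v\text{ reaches }z_f\}.$$

### 3.2 A randomized gain algorithm

A voxel is *entered* once a point of its interior has been seen. A candidate is *available* if its voxel is entered. Any interior point of an entered voxel can be visited in at most two scans.

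A facet $f$ is *settled* once the planner has scanned at a point of $C_f$. That scan shows whether $f$ is a boundary facet, and it enters each free voxel adjacent to $f$.

A pair $e=(v,f)$ of a candidate and a facet is *pending* if $f$ is unsettled and $[v,z_f)$ crosses no settled boundary facet. It is *active* if, in addition, $v$ is available. The planner can determine both properties from its scans. The number of active pairs at $v$ plays the role of an optimistic gain.

The *witness* $\varphi(e)$ of an active pair is $f$ if $v$ reaches $z_f$. Otherwise it is the first boundary facet crossed by $[v,z_f)$. The witness is exposed and unsettled, and $e$ stops being pending once its witness is settled.

Let $M=m^{O(1)}$ be the total number of pairs. Each candidate starts with weight $\omega(v)=1/M$, and a pair has the weight of its candidate. While active pairs exist, the planner performs the following round. Here $A$ is the set of active pairs at the start of the round.

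1. Draw $e=(v,f)\in A$ with probability proportional to weight, and scan at $v$. This reveals $\varphi(e)$ and enters the free voxel $Q$ just before it on the segment.
2. Scan at $y(Q,\varphi(e))$, which sees exactly the candidates in $C_{\varphi(e)}$. Let $\mu(e)$ be the total weight of the pairs in $A$ whose candidate lies in $C_{\varphi(e)}$.
3. If $\mu(e)<1$, the round is *light*: double the weight of every candidate in $C_{\varphi(e)}$. Otherwise it is *heavy*: draw one of the pairs counted by $\mu(e)$ with probability proportional to weight, and scan at its candidate.

A round uses at most five scans, including the intermediate ones.

**Lemma 3.2.** When no active pair remains, the map is known, and at most $2k$ further scans complete the exploration.

*Proof.* Let $Q$ be an entered voxel, $v$ a candidate in $Q$, and $f$ a facet of $Q$. The segment $[v,z_f)$ crosses no facet and $(v,f)$ is not active, so $f$ is settled. Hence every free neighbor of $Q$ is entered.

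Removing the ridges, which have codimension two, does not disconnect the open set $\Omega_{\rm free}$. So the free voxels are connected through facets. The first scan enters at least one of them, so the entered voxels are now exactly the free ones.

The planner then visits an optimal guard set. Each guard is seen from the whole interior of any voxel containing it, so it costs at most two scans. ∎

### 3.3 A bound on the number of rounds

Fix the map. For a candidate $u$, put
$$r(u)=\sum_{e\in A:\ u\in C_{\varphi(e)}}\omega(e).$$
Define the *progress* of a round to be $1$ if it is light, and $r(u)$ if it is heavy and ends with a scan at $u$. Let $\Lambda=2k\lceil\log_2M\rceil$ and $K=3\Lambda+1$, so that $K=\Theta(k\log m)$.

**Lemma 3.3.** The total progress never exceeds $K$. Given the past, the progress $X$ of the next round satisfies $\Pr[X\le\varepsilon]\le\varepsilon$ for all $0\le\varepsilon<1$.

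*Proof.* Consider a light round with witness $f'$. By Lemma 3.1, some $g\in G$ lies in $C_{f'}$, and $(g,f')$ is pending at the start of the round. If $g$ is available at that time, then $\omega(g)\le\mu(e)<1$. If not, then $\omega(g)=1/M<1$, because only candidates already seen are ever doubled. So each light round doubles a weight below 1 in $G$, and there are at most $\Lambda$ light rounds.

Let $Z$ be the total weight of the pending pairs. Initially $Z\le1$. A light round increases $Z$ by at most 2: the active pairs contribute $\mu(e)<1$, and pairs with unavailable candidates have total weight at most 1. A heavy round ending at $u$ settles the witness of every pair counted by $r(u)$, so it decreases $Z$ by at least $r(u)$. Since $Z\ge0$, the total progress is at most $\Lambda+(1+2\Lambda)=K$.

For the second assertion, let $W$ be the total weight of $A$. The probability that the round is heavy and draws a given pair $e'$, with candidate $u$, in step 3 is
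$$\sum_{\substack{e\in A:\ u\in C_{\varphi(e)}\\ \mu(e)\ge1}}\frac{\omega(e)}{W}\cdot\frac{\omega(e')}{\mu(e)}\ \le\ \frac{\omega(e')}{W}\,r(u).$$
Summing over the pairs $e'\in A$ with $r(u)\le\varepsilon$ gives at most $\varepsilon$. ∎

**Theorem 3.4.** For every map and every integer $t\ge1$, the randomized planner satisfies
$$\Pr[\,{\rm cost}>5t+2k\,]\le\Big(\frac{\mathrm eK}{t}\Big)^t .$$
In particular, its expected cost is $O(k\log m)$.

*Proof.* Let $X_i$ be the progress of round $i$. By Lemma 3.3, given the past, $X_i$ stochastically dominates a uniform variable on $[0,1]$. For $\theta>0$, the conditional expectation of $\mathrm e^{-\theta X_i}$ is therefore at most $\int_0^1\mathrm e^{-\theta x}dx\le1/\theta$.

Let $H_t$ be the event that round $t$ takes place. On $H_t$ we have $X_1+\dots+X_t\le K$. Conditioning on one round at a time,
$$\Pr[H_t]\le \mathrm e^{\theta K}\,\mathbb E\big[\mathbf 1_{H_t}\,\mathrm e^{-\theta(X_1+\dots+X_t)}\big]\le \mathrm e^{\theta K}\theta^{-t}.$$
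Take $\theta=t/K$. Outside $H_t$, Lemma 3.2 bounds the cost by $1+5(t-1)+2k$. Finally, the tail is at most $2^{-t}$ for $t\ge2\mathrm eK$, which bounds the expectation. ∎

### 3.4 The optimal deterministic ratio

**Theorem 3.5.** For every class of at most $N$ maps with a common starting point, there is a deterministic planner whose cost on each map of the class is
$$O\Big(k\log m+\frac{\log N}{\log\big(2+\log N/(k\log m)\big)}\Big).$$

*Proof.* Drive the randomized planner by one sequence of independent uniform variables. For each map, with its own value of $K$, put
$$y=\frac{\ln N}{K},\qquad t=\Big\lceil 6K\Big(1+\frac{y}{\ln(2+y)}\Big)\Big\rceil .$$
Since $1+y/\ln(2+y)\ge\frac12\sqrt{2+y}$, we have $t/(\mathrm eK)>\sqrt{2+y}$. Hence $t\ln(t/(\mathrm eK))>3Ky\ge\ln N$.

By Theorem 3.4, the cost on this map exceeds $5t+2k$ with probability less than $1/N$. So some value of the random sequence meets the bound on every map of the class. Fix that value. ∎

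Let $\mathcal R(m,N)$ be the best deterministic competitive ratio, maximized over starting points and over classes of at most $N$ maps of side $m$.

**Theorem 3.6.** Fix $d\ge2$. For all sufficiently large $m$, and all $N$ with $\log^2m\le\log N\le m^{1/90}$,
$$\mathcal R(m,N)=\Theta\Big(\frac{\log N}{\log\log N}\Big).$$

*Proof.* Write $n=\log N$, so that $\log m\le n^{1/2}$. If $k\le n^{1/4}$, then $k\log m\le n^{3/4}$, and Theorem 3.5 gives cost $O(n/\log n)$. If $k>n^{1/4}$, it gives ${\rm cost}/k=O(\log m+n^{3/4})=O(n/\log n)$.

For the lower bound, take $T=\lfloor cn/\log n\rfloor$ with a small constant $c>0$. Then $8s^2(9s)!\le N$ and $4(2000T)^{90}\le m$. Pad the maps of Theorem 2.5, or of Theorem 2.6 if $d\ge3$, with occupied voxels up to side $m$. Every deterministic planner has ratio at least $T/18$ on the resulting class. ∎

## 4 Conclusion

Over all grid maps of side $m$, the deterministic competitive ratio is at least of order $m^{1/90}$ for the worst starting point, while sampling by weighted gain achieves expected ratio $O(\log m)$. A better gain predictor therefore cannot make a deterministic planner near-optimal in the worst case. Prior knowledge helps by shrinking the class of maps, and Theorem 3.6 gives the exact order of what the size of the class can guarantee, in the stated range.

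These bounds are consistent with the good average performance reported in [14]. By Theorem 3.4 and averaging, every distribution of maps admits a deterministic planner with expected ratio $O(\log m)$. Our hard maps are also far larger than practical ones, and we have not optimized the exponent $1/90$. We leave open the best exponent, whether $\sqrt h$ is the right dependence on the number of obstacles, and whether Theorem 2.6 has a planar analogue.
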